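# Horizons of Classification Fields: Analytic Refinement Rules Extrapolate Quadratically or Exponentially

Claude

*Autonomous unpublished manuscript*

## Abstract

A classification field is an infinite cluster hierarchy in $\mathbb R^d$, obtained by iterating one parent-to-child rule at scales $s,s^2,\dots$. The model was proposed in order to predict unobserved levels, but its existing guarantee covers only levels that the predictor has memorized. We determine how far prediction can go. Say that the first $L$ levels have *horizon* $H_L$ if they determine the whole field to accuracy $s^{H_L}$ and no better. We prove a gap theorem for every real-analytic rule: either $H_L=e^{\Theta(L)}$, or $H_L\sim\kappa L^2/2$ for an integer $\kappa\in\{1,\dots,d\}$. The quadratic case occurs exactly when an analytic function distinguishes deep cluster centres from their limit set. In the exponential case, $\operatorname{polylog}(1/\varepsilon)$ observed centres suffice to learn a ReLU predictor that is $\varepsilon$-accurate at all depths. For separated fields with $C^\beta$ rules, the horizon is $(1+\beta)L+O(1)$.

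## 1 Introduction

Li, Hong, Kratsios, Sáez de Ocáriz Borde and McNicholas [1] introduced classification fields to describe hierarchies that continue below the resolution of the data. In their experiments, a network trained on two refinement steps stays accurate for nine more. Their theorem concerns a different task. It reaches accuracy $\varepsilon$ by interpolating the true rule at every centre down to scale $\varepsilon$. For branching factor $K$, this takes about $\varepsilon^{-\gamma}$ centres, where $\gamma=\log K/\log(1/s)$. The question behind the model is therefore still open:

> *How many levels of a classification field are determined by its first $L$ levels?*

Standard sampling theory does not apply. The rule chooses its own sample points, and these accumulate on a fractal that may have very small dimension. Unseen centres may also lie where no observed centre does. For example, take the constant residuals $(\pm\frac12,\frac12)$ in the plane. Level $l$ lies on a horizontal line $x_2=b_l$, and $\prod_{l<L}(x_2-b_l)$ can be added to the rule without changing the observations. On later levels this product has size $s^{L^2/2+O(L)}$. The height of a centre acts as a *clock* that reveals its depth. We show that, for analytic rules, clocks are the only obstruction to an exponential horizon.

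This paper makes three contributions. First, we classify the horizons of all analytic rules, allowing degenerate child configurations and overlapping branches. Second, for rules without a clock, we reduce the number of observed centres from $\varepsilon^{-\gamma}$ to $\operatorname{polylog}(1/\varepsilon)$. Third, we give dimension-free horizon bounds, which are sharp under finite smoothness.

## 2 Related Work

**Learning hierarchies.** The closest work is [1], whose guarantee allows arbitrary rules and so cannot extend to unseen levels. Recent sample-complexity results for hierarchical models [2, 3] concern trees of a given finite depth. Our error criterion is the usual one of optimal recovery [4].

**Propagation of smallness.** Brudnyi and Brudnyi [5] prove Remez inequalities on regular sets of dimension greater than $d-1$. Banaji and Yu [6] prove Łojasiewicz-type estimates for affinely irreducible self-similar measures. We need an estimate from finitely many points of a nonlinear fractal of arbitrary dimension. The strategy of halving a doubling index on a smaller cube is taken from Logunov and Malinnikova [7]. We find that cube with Siu's theorem [9], in the tradition of Bombieri [8].

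**Geometry of vector fields.** We use Nagano's theorem [10] and the nilpotent approximation of [11, 12]. The presence of a clock is analogous to the failure of strong accessibility in control theory [13]. The bound $\kappa\le d$ rests on a case of Landsberg's extension of the Monge–Cayley–Salmon theorem [14], for which we include a short argument.

## 3 Infinite Depth Hierarchies and Their Horizons

### 3.1 Generators and Fields

Fix $K\ge2$, $0<s<1$ and a root $x_\varnothing\in\mathbb R^d$. Put $h_l=s^{l+1}$. Following [1], a *classification field generator* (CFG) $r=(r_1,\dots,r_K)$ produces centres
$$x_{\alpha k}=x_\alpha+h_{|\alpha|}\,r_k(x_\alpha),$$
indexed by finite words $\alpha$ over $\{1,\dots,K\}$. Let $X$ be the closure of the set of centres. We require, near $X$, that
$$|r_k|\le\lambda,\qquad |r_k-r_{k'}|\ge s_{\rm sep}>0\quad(k\ne k').$$
Each infinite word $\omega$ has a limit point $x_\omega$. These points form the compact *limit set* $\Lambda$. The *depth-$L$ prefix* is $(x_\alpha)_{|\alpha|\le L}$.

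The root cell $C_\varnothing$ is the closed Euclidean ball of radius $\lambda$ about $x_\varnothing$. The cell $C_{\alpha k}$ is the part of $C_\alpha$ for which $x_{\alpha k}$ is a nearest child of $x_\alpha$. The space $X_{\rm cell}$ of [1] is the completed path metric with edge weights $s^{|\alpha|}\lambda\,d_H(C_\alpha,C_{\alpha k})$, after coincident nodes are identified.

The *margin* is $\mu=s_{\rm sep}-2\lambda s/(1-s)$. We assume $\mu>0$ only where stated.

### 3.2 Horizons and Clocks

For two rules with the same root, write $\Delta(r,\tilde r)=\sup_\alpha|x_\alpha-\tilde x_\alpha|$.

**Definition 3.1 (Horizon).** For a class $\mathcal B$ of perturbations, let
$$E_L=\sup\{\Delta(r,r+g):\ g\in\mathcal B,\ r+g\text{ has the same depth-}L\text{ prefix as }r\}.$$
The *horizon* $H_L(r,\mathcal B)$ is defined by $s^{H_L}=E_L$.

Every rule in $r+\mathcal B$ that fits the prefix has error at most $E_L$. No estimator can guarantee error below $E_L/2$ for all these rules. When $\mu>0$, each of them assigns all points of $\Lambda$ to the correct clusters down to depth $H_L-O(1)$ (Lemma B.2).

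Let $\Omega_\rho=\{z\in\mathbb C^d:\operatorname{dist}(z,X)<\rho\}$. The class $\mathcal A_\rho$ consists of those $g$ that are holomorphic on $\Omega_\rho$, real at real points, and satisfy $|g_k|\le1$. The class $\mathcal C^\beta$ consists of those $g$ with $\|g_k\|_{C^\beta(\mathbb R^d)}\le1$. Any other positive bound in place of $1$ gives the same results.

**Definition 3.2 (Clock).** A *clock* for $r$ is a real-analytic function on a neighbourhood of $\Lambda$ that vanishes on $\Lambda$ and is nonzero at centres of arbitrarily large depth.

## 4 Theoretical Guarantees

**Theorem 4.1 (Quadratic or Exponential Horizon).** *Let $r$ be a CFG that is real-analytic near $X$, and write $H_L=H_L(r,\mathcal A_\rho)$.*

1. *If $r$ has no clock, then for every $\rho>0$ there are $c,C>0$ such that, for all large $L$,*
$$e^{cL}\le H_L\le CK^L.$$
2. *If $r$ has a clock, there is an integer $\kappa\in\{1,\dots,d\}$ such that, for all sufficiently small $\rho$,*
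$$\lim_{L\to\infty}H_L/L^2=\kappa/2.$$
*The bound $H_L\ge\kappa L^2/2-O(L)$ holds for every $\rho>0$.*
3. *There is no clock if the vector fields $r_k-r_1$ and their iterated Lie brackets span $\mathbb R^d$ at every point of $\Lambda$.*

The proof is in Appendix C. Its main estimate tolerates an inexact fit, which leads to a learning algorithm.

**Theorem 4.2 (Learning All Levels From Polylogarithmically Many Centres).** *Suppose $r$ has no clock and $X$ lies in the interior of a known cube. Suppose $r$ is holomorphic, with a known bound, on a known complex neighbourhood of that cube. There is a constant $C$ such that the following holds for all small $\varepsilon$.*

*From a prefix of depth $\lceil C\log\log(1/\varepsilon)\rceil$, one convex feasibility problem yields a ReLU network $\hat r$ with $\operatorname{polylog}(1/\varepsilon)$ weights and*
$$\Delta(r,\hat r)\le\varepsilon.$$
*If $\mu>0$, the completed cell-metric fields also satisfy $d_{GH}(X_{\rm cell},\hat X_{\rm cell})\le\varepsilon$.*

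The constants above depend on the rule. The next bounds are uniform, and they show that analyticity is needed for the gap.

**Proposition 4.3 (Dimension-Free Horizons).**

1. *Let $\beta\ge1$ and $\|r_k\|_{C^\beta}\le B$. Then $H_L(r,\mathcal C^\beta)\ge(1+\beta)L-C$, where $C=C(s,\beta,B)$. If $\mu>0$, then $H_L(r,\mathcal C^\beta)=(1+\beta)L+O(1)$.*
2. *Let $r$ be holomorphic on $\Omega_\rho$ with $|r_k|\le B$. Then $H_L(r,\mathcal A_\rho)\ge L^2/2-CL\log L$ for $L\ge C$, where $C=C(s,\rho,B)$.*

Both results are proved in Appendix D.

## 5 Examples

The proof of Theorem 4.1 constructs a manifold $N\supset\Lambda$ and nearby manifolds $N_h$, with level $l$ lying on $N_{h_l}$ for large $l$. A clock exists exactly when $N_h$ varies with $h$. The computations below use the maps $S_k$ and fields $W_{k,j}$ of Appendix B.2.

**The matched generators of [1].** These have the form $r_k(x)=M(x)c_k$, with $M(x)$ invertible. If $M$ is analytic and the $c_k$ affinely span $\mathbb R^d$, Theorem 4.1(3) applies. The matched experiments in [1] build $M$ from tanh and logistic units and draw three points $c_k$ from a circle. Almost surely, those fields have exponential horizon. So does every analytic CFG on the line.

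**Constant rules.** If $r_k\equiv c_k$, then $N$ is parallel to $\operatorname{span}\{c_k-c_1\}$ and $N_h=N-hc_1/(1-s)$. The horizon is exponential if the affine hull of the $c_k$ contains $0$. Otherwise $\kappa=1$.

**Rules with $\kappa=d$.** Let $d=2n$. Use complex coordinates $z_1,\dots,z_n$ on $\mathbb R^d$, and put $z_{n+i}=\bar z_i$. List the roots of $\zeta^d=-1$ so that $\zeta_{n+i}=\bar\zeta_i$, with indices modulo $d$. Take a root $x_\varnothing$ with all $z_i\ne0$, and set
$$r_1(z)=(\zeta_iz_i)_i,\qquad r_2(z)=(\zeta_{i+1}z_i)_i.$$
Then $S_2$ multiplies $z_i$ by $(1+h\zeta_{i+1})/(1+h\zeta_i)$. Hence $W_{2,j}$ is the linear field with matrix $\pm\operatorname{diag}(\zeta_{i+1}^j-\zeta_i^j)$. By Vandermonde's determinant, these matrices span the traceless diagonal matrices. So $N$ is an open piece of a hypersurface $z_1\cdots z_d=c\ne0$.

Since $\prod_i(1+h\zeta_i)=1+h^d$, the manifold $N_h$ is given by
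$$z_1\cdots z_d=c\prod_{l\ge0}(1+s^{ld}h^d)^{-1}.$$
The definition in Appendix C.3 gives $\kappa=d$.

In particular, exactly three rates occur in the plane: $L^2/2$, $L^2$ and $e^{\Theta(L)}$.

## 6 Conclusion

A finite prefix determines levels far below those it contains. Finite smoothness extends the observed depth by a constant factor. Analyticity extends it quadratically or exponentially, according to whether position reveals depth. Appendix E lists what remains open.

## References

[1] Y. Li, R. Hong, A. Kratsios, H. Sáez de Ocáriz Borde, P. D. McNicholas. Classification fields: arbitrarily fine recursive hierarchical clustering from few examples. arXiv:2605.07119.

[2] D. Rawal, S. Vishwanath. Minimax rates for hyperbolic hierarchical learning. arXiv:2601.20047.

[3] D. J. Korchinski, A. Favero, M. Wyart. Learn from your own latents and not from tokens: a sample-complexity theory. arXiv:2605.27734.

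[4] C. A. Micchelli, T. J. Rivlin. A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*, 1977.

[5] A. Brudnyi, Yu. Brudnyi. Remez type inequalities and Morrey–Campanato spaces on Ahlfors regular sets. arXiv:math/0609623.

[6] A. Banaji, H. Yu. Fourier transform of nonlinear images of self-similar measures: qualitative aspects. arXiv:2606.09743.

[7] A. Logunov, E. Malinnikova. Quantitative propagation of smallness for solutions of elliptic equations. arXiv:1711.10076.

[8] E. Bombieri. Algebraic values of meromorphic maps. *Invent. Math.* 10, 1970.

[9] Y.-T. Siu. Analyticity of sets associated to Lelong numbers and the extension of closed positive currents. *Invent. Math.* 27, 1974.

[10] T. Nagano. Linear differential systems with singularities and an application to transitive Lie algebras. *J. Math. Soc. Japan* 18, 1966.

[11] L. Rothschild, E. Stein. Hypoelliptic differential operators and nilpotent groups. *Acta Math.* 137, 1976.

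[12] A. Nagel, E. Stein, S. Wainger. Balls and metrics defined by vector fields I. *Acta Math.* 155, 1985.

[13] H. Sussmann, V. Jurdjevic. Controllability of nonlinear systems. *J. Differential Equations* 12, 1972.

[14] J. M. Landsberg. Is a linear space contained in a submanifold? On the number of derivatives needed to tell. *J. Reine Angew. Math.* 508, 1999.

[15] L. Hörmander. *Notions of Convexity*. Birkhäuser, 1994.

[16] R. Gunning, H. Rossi. *Analytic Functions of Several Complex Variables*. Prentice-Hall, 1965.

[17] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.

## A Preliminaries

### A.1 Notation

Constants $c,C>0$ may change from line to line. They never depend on the level or on the function being estimated. We write $\omega|n$ for the length-$n$ prefix of $\omega$, and
$$T_k(x,h)=(x+hr_k(x),\,sh).$$
Thus $T_k(x_\alpha,h_{|\alpha|})=(x_{\alpha k},h_{|\alpha k|})$.

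### A.2 Background

**(F1) Nagano's theorem [10].** Let $\mathfrak g$ be a complex Lie algebra of holomorphic vector fields on an open set. Through each point passes a unique germ of a complex submanifold whose tangent space at each of its points $y$ is $\mathfrak g(y)$. This is the real-analytic theorem applied to the underlying real fields.

**(F2) Plurisubharmonic compactness [15, §§3.2, 4.1].** Let $u_n\le1$ be plurisubharmonic on a domain, and suppose they do not tend to $-\infty$ locally uniformly. Then a subsequence converges in $L^1_{\rm loc}$ to a plurisubharmonic $u\not\equiv-\infty$. Along it, $\limsup\max_Fu_n\le\max_Fu$ for compact $F$. Also, the maximum of a plurisubharmonic function over a polydisc is convex in the logarithms of the radii.

**(F3) Siu's theorem [9].** For plurisubharmonic $u\not\equiv-\infty$ on a domain, let
$$\nu(u,t)=\lim_{R\to0}\frac{\max_{|t'-t|\le R}u(t')}{\log R}.$$
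This number is invariant under biholomorphisms. For each $\epsilon>0$, the set $\{t:\nu(u,t)\ge\epsilon\}$ is a proper analytic subset.

**(F4) Cartan's Theorem A [16].** Let $Z$ be an analytic subset of a Stein open set. The global holomorphic functions vanishing on $Z$ generate, at every point, the ideal of germs vanishing on $Z$. Compact subsets of $\mathbb R^d$ have arbitrarily small Stein neighbourhoods in $\mathbb C^d$.

**(F5) Three circles.** Let $V$ be a ball in $\mathbb C^m$, let $V_0\subset V$ have nonempty interior, and let $V_1\subset V$ be compact. There is $\theta>0$ such that $\sup_{V_1}|f|\le(\sup_{V_0}|f|)^\theta$ for all holomorphic $f$ on $V$ with $|f|\le1$.

## B Additional Results

### B.1 From Rules to Centres and Cells

**Lemma B.1 (Rollout error).** *Let $\tilde r=r+g$, and suppose $|\tilde r_k(\tilde x_\alpha)-\tilde r_k(x_\alpha)|\le A|\tilde x_\alpha-x_\alpha|$ for all $\alpha,k$. Then*
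$$\sup_{\alpha,k}\frac{h_{|\alpha|}|g_k(x_\alpha)|}{2+A}\le\Delta(r,\tilde r)\le e^{A/(1-s)}\sum_{l\ge0}h_l\max_{|\alpha|=l,\,k}|g_k(x_\alpha)|.$$

*Proof.* The errors $e_\alpha=\tilde x_\alpha-x_\alpha$ satisfy
$$|e_{\alpha k}-e_\alpha-h_{|\alpha|}g_k(x_\alpha)|\le Ah_{|\alpha|}|e_\alpha|.$$
The first inequality is immediate. The second follows by iteration, since $\prod_l(1+Ah_l)\le e^{A/(1-s)}$. ∎

The depth-$L$ prefixes of $r$ and $r+g$ agree exactly when $g$ vanishes at all centres of depth less than $L$. For $g\in\mathcal A_\rho$ and large $L$, the rollouts then stay within $Cs^L$ of each other. Cauchy's estimate therefore supplies a uniform constant $A$.

Call a scalar holomorphic function $g$ on $\Omega_\rho$ *$L$-invisible* if $|g|\le1$ and $g$ vanishes at those centres. For large $L$,
$$c\sup_{g,\alpha}s^{|\alpha|}|g(x_\alpha)|\le E_L\le C\sup_{g,\alpha}|g(x_\alpha)|,\tag{1}$$
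where $g$ ranges over $L$-invisible functions. For the left inequality, rotate $g$ so that $g(x_\alpha)$ is real. Then use $\frac12\big(g(z)+\overline{g(\bar z)}\big)$ as one coordinate of a perturbation.

Suppose now that $\mu>0$, and let $z$ be a centre or limit point whose address begins with $\alpha k$. Then $|z-x_{\alpha k}|\le\lambda h_{|\alpha|}s/(1-s)$, so
$$|z-x_{\alpha k'}|-|z-x_{\alpha k}|\ge\mu h_{|\alpha|}\qquad(k'\ne k).\tag{2}$$
Also $s<1/2$, so $X$ lies in the interior of the root cell.

**Lemma B.2 (Stability of cells).** *Let $\mu>0$ and $\Delta=\Delta(r,\tilde r)$. If $2\Delta<\mu s^l$, then $x_\omega$ lies in $\tilde C_{\omega|l}$ and in no other level-$l$ cell of $\tilde r$. If both fields satisfy (2) and lie in the same root cell, then $d_{GH}(X_{\rm cell},\tilde X_{\rm cell})\le C\sqrt\Delta$.*

*Proof.* The first claim follows from (2).

For the second, let $|\alpha|=l$. The cell $C_\alpha$ is cut out of the root cell by affine inequalities
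$$\phi(z)=|z-x_{\alpha'k}|^2-|z-x_{\alpha'k'}|^2\le0,$$
where $\alpha'k$ is a prefix of $\alpha$ and $k'\neq k$. By (2), $\phi(x_\alpha)\le-\mu^2s^{2l}$. On the root cell, $|\phi-\tilde\phi|\le C\Delta$. So if $z\in\tilde C_\alpha$ and $t=\min\{1,C\Delta/(\mu^2s^{2l})\}$, then $(1-t)z+tx_\alpha\in C_\alpha$. By symmetry, $d_H(C_\alpha,\tilde C_\alpha)\le C\Delta s^{-2l}$.

By (2), different addresses have different cells, so both graphs are trees. Corresponding edge weights at level $l$ differ by at most $C\min\{s^l,\Delta s^{-l}\}$. These numbers sum to at most $C\sqrt\Delta$, which bounds the distortion of the correspondence by address. ∎

### B.2 The Analytic Hull of the Limit Set

From here through Appendix C, $r$ is analytic. For complex $(x,h)$ near $\Lambda\times\{0\}$, let $Y(x,h)$ be the limit of the first component of $T_1^n(x,h)$. The convergence is uniform, so $Y$ is holomorphic. Moreover,
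$$Y\circ T_1=Y,\qquad Y(x,h)=x+\frac{h\,r_1(x)}{1-s}+O(h^2).$$
For small $h$, the map $Y(\cdot,h)$ has a holomorphic inverse $\Psi(\cdot,h)$ on a fixed neighbourhood of $\Lambda$. Define
$$S_k(y,h)=Y\big(T_k(\Psi(y,h),h)\big),\qquad y_\alpha=x_{\alpha111\cdots}\in\Lambda.$$
Then $S_k(y,0)=y$, $S_1(y,h)=y$ and $y_{\alpha1}=y_\alpha$. The points $y_\alpha$ are dense in $\Lambda$. For large $|\alpha|$,
$$x_\alpha=\Psi(y_\alpha,h_{|\alpha|}),\qquad y_{\alpha k}=S_k(y_\alpha,h_{|\alpha|}).$$
Define vector fields $W_{k,j}$ by
$$\partial_hS_k(y,h)=W_k(S_k(y,h),h),\qquad W_k(y,h)=\sum_{j\ge1}h^{j-1}W_{k,j}(y).\tag{3}$$
First-order expansion gives $W_{k,1}=r_k-r_1$. Let $\mathfrak g$ be the complex Lie algebra generated by all the $W_{k,j}$.

The next lemma will be applied to two different systems.

**Lemma B.3 (Uniqueness).** *Let $S_k(y,h)$ be holomorphic families of local maps of a complex manifold near a point $\xi$, with $S_k(y,0)=y$. Suppose the fields defined by (3), together with their brackets, span the tangent space at $\xi$. Let $A$ be a set with $\xi\in\bar A$. Suppose that for each $a\in A$ near $\xi$ and each $k$, we have $S_k(a,s^n)\in A$ for all large $n$. Then every holomorphic germ at $\xi$ that vanishes on $A$ is zero.*

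*Proof.* Let $\mathcal I$ be the ideal of such germs, and write $f(S_k(y,h))=\sum_jh^jD_{k,j}f(y)$. Take $f\in\mathcal I$ and $a\in A$ near $\xi$. The function $h\mapsto f(S_k(a,h))$ vanishes at $s^n$ for all large $n$, and hence identically. Thus $D_{k,j}\mathcal I\subset\mathcal I$.

Differentiating in $h$ gives
$$jD_{k,j}=\sum_{i=1}^jD_{k,j-i}W_{k,i},\qquad D_{k,0}=\mathrm{id}.$$
By induction, every $W_{k,j}$ preserves $\mathcal I$. So do their brackets, and therefore so do all coordinate derivatives. Elements of $\mathcal I$ vanish at $\xi$, so all their Taylor coefficients vanish. ∎

**Proposition B.4 (The hull).** *Some neighbourhood $U_0$ of $\Lambda$ contains a closed complex submanifold $N\supset\Lambda$ with $T_yN=\mathfrak g(y)$. Its components have positive, possibly different, dimensions. A holomorphic germ on $N$ at a point of $\Lambda$ is zero if it vanishes on $\Lambda$.*

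*Proof.* Let $N^\xi$ be the local manifold given by (F1) at $\xi\in\Lambda$. It has positive dimension because $r_2-r_1\ne0$. By (3), $S_k(\cdot,h)$ and its inverse preserve $N^\xi$ near $\xi$. Both are $(1+C|h|)$-Lipschitz there. So if $x_\omega=\xi$ and $n$ is large,
$$\operatorname{dist}(y_{\omega|n},N^\xi)\le C\operatorname{dist}(y_{\omega|n'},N^\xi)\qquad\text{for all }n'\ge n.$$
The right side tends to zero. Hence $y_{\omega|n}\in N^\xi$. By invariance, every limit point with prefix $\omega|n$ lies in $N^\xi$. Thus an open set of addresses containing $\{\omega:x_\omega=\xi\}$ maps into $N^\xi$. By compactness of the address space, $\Lambda\subset N^\xi$ near $\xi$.

Cover $\Lambda$ by finitely many balls $B_i$ such that a local manifold $N_i$ is closed in $2B_i$ and contains $\Lambda\cap2B_i$. The points of $\bar B_i\cap\bar B_j$ at which $N_i$ and $N_j$ have different germs form a compact set. By uniqueness in (F1), this set misses $\Lambda$. Remove these sets from $\bigcup B_i$ to obtain $U_0$. On $U_0$ the $N_i$ glue to a manifold $N$.

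The last assertion is Lemma B.3 with $A=\{y_\alpha\}$. ∎

In particular, $\Lambda$ has no isolated points.

## C Proof of Theorem 4.1

We first show that level $l$ controls holomorphic functions on $N$ up to a doubly exponentially small error. We then compare different levels.

### C.1 Sampling Lemmata

Give $W_{k,j}$ weight $j$, and let weights add under brackets. Let $\mathfrak g_j(y)$ be spanned by the values at $y$ of the finitely many brackets of weight at most $j$. Call a point of $N$ *regular* if every $\dim\mathfrak g_j$ is constant on $N$ near it. Locally, $\mathfrak g_j=TN$ for some $j$, so the other points lie in a proper analytic subset. By Proposition B.4, regular points are dense in $\Lambda$.

Fix a regular point $\xi\in\Lambda$, and let $m=\dim_\xi N$. Choose brackets $Z_1,\dots,Z_m$, of weights $j_1,\dots,j_m$, such that $\{Z_i:j_i\le j\}$ is a frame of $\mathfrak g_j$ on $N$ near $\xi$ for every $j$. Put
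$$J=\max_ij_i,\qquad\delta_R(t)=(R^{j_i}t_i)_i,\qquad P_R=\{t\in\mathbb C^m:|t_i|\le R^{j_i}\}.$$
With $h=h_{|\alpha|}$ and $Z_i^h=h^{j_i}Z_i$, define
$$\Phi_\alpha(t)=\exp\Big(\sum_it_iZ_i^h\Big)(y_\alpha).$$
Then $\Phi_{\alpha1}=\Phi_\alpha\circ\delta_s$. We write $\alpha\to\xi$ when $|\alpha|\to\infty$ and $y_\alpha\to\xi$. In this limit, $\Phi_\alpha$ is eventually defined on any given compact set and tends uniformly to $\xi$ there.

**Lemma C.1 (Scaling limit).** *On any given compact set, $\Phi_\alpha$ is eventually locally biholomorphic as $\alpha\to\xi$. For each word $w$, it eventually satisfies*
$$\Phi_{\alpha w}=\Phi_\alpha\circ\psi_{\alpha,w},$$
*where the holomorphic maps $\psi_{\alpha,w}$ converge locally uniformly to an automorphism $\psi_w$ of $\mathbb C^m$. No nonzero holomorphic germ at $0$ vanishes on the set of points $t_w=\psi_w(0)$.*

*Proof.* Write $[Z_a,Z_b]=\sum_ic_{ab}^iZ_i$, where $c_{ab}^i=0$ if $j_i>j_a+j_b$. The frame $Z^h$ has structure functions $h^{j_a+j_b-j_i}c_{ab}^i$. Composed with $\Phi_\alpha$, they converge to constants: to $c_{ab}^i(\xi)$ if $j_i=j_a+j_b$, and to $0$ otherwise. Their derivatives along $Z^h$ tend to zero, so the Jacobi identity passes to the limit. The limiting constants define a graded nilpotent Lie algebra. Identify its simply connected group with $\mathbb C^m$ by exponential coordinates.

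Let $B(t)$ be the matrix of $d\Phi_\alpha(t)$ in the frame $Z^h$. By the structure equations of the dual coframe, $b(\tau)=\tau B(\tau t)$ solves
$$b'=I-\operatorname{ad}_t\,b,\qquad b(0)=0.$$
Here $\operatorname{ad}_t$ is formed from the structure functions of $Z^h$ at $\Phi_\alpha(\tau t)$. Hence $B(t)$ converges locally uniformly to the unipotent matrix $(1-e^{-\operatorname{ad}t})/\operatorname{ad}t$ of the limit algebra. This is the Maurer–Cartan form of the group. So $\Phi_\alpha$ is eventually locally biholomorphic, and the pullbacks $\Phi_\alpha^*Z_i^h$ converge to the left-invariant frame $\hat Z_i$.

Since $W_{k,j}$ takes values in $\mathfrak g_j$, we can write $W_k(y,h)=\sum_ih^{j_i-1}a_{ki}(y,h)Z_i(y)$ on $N$, with holomorphic $a_{ki}$. Therefore
$$\Phi_\alpha^*\big(hW_k(\cdot,h\tau)\big)\longrightarrow\hat W_k(\cdot,\tau):=\sum_i\tau^{j_i-1}a_{ki}(\xi,0)\hat Z_i,\tag{4}$$
locally uniformly in $(t,\tau)$. Comparing coefficients, $\Phi_\alpha^*(h^jW_{k,j})$ converges to the coefficient $\hat W_{k,j}$ of $\tau^{j-1}$. Each $Z_i^h$ is a bracket of the fields $h^jW_{k,j}$, so $\hat Z_i$ is the same bracket of the $\hat W_{k,j}$. The flow $\hat S_k(t,\tau)$ of the left-invariant field $\hat W_k$ exists globally.

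Let $w=k_1\cdots k_n$. One reaches $y_{\alpha w}$ from $y_\alpha$ by following $hW_{k_i}(\cdot,h\tau)$ for $0\le\tau\le s^{i-1}$, successively for $i=1,\dots,n$. One then reaches $\Phi_{\alpha w}(t)$ by following $\sum_it_is^{nj_i}Z_i^h$ for unit time. Follow the pullbacks of these fields from $0$, and call the endpoint $\psi_{\alpha,w}(t)$. By (4) and continuous dependence for differential equations, this map is eventually defined and converges to
$$\psi_w(t)=t_w\cdot\delta_{s^n}(t),\qquad\text{where }\ t_\varnothing=0,\quad t_{wk}=\hat S_k(t_w,s^{|w|}).$$

Finally, $\hat W_1=0$, so $t_{w1}=t_w$. Thus $\hat S_k(t_w,s^n)=t_{w1^{n-|w|}k}$ for $n\ge|w|$. Lemma B.3 applies to $\hat S_k$ and $A=\{t_w\}$. ∎

Let $V\subset N$ be a coordinate ball containing $\xi$. For a nonconstant holomorphic function $f$ on $V$, define
$$M_\alpha(R)=\log\max_{P_R}|f\circ\Phi_\alpha|,\qquad I_\alpha=M_\alpha(2)-M_\alpha(1)>0.$$
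The number $I_\alpha$ is the *doubling index* of $f$ at $\alpha$.

**Lemma C.2 (Halving the doubling index).** *There is $n$, independent of $f$, with the following property. If $|\alpha|\ge n$ and $|y_\alpha-\xi|\le1/n$, then some word $w$ with $|w|\le n$ satisfies*
$$I_{\alpha w}\le\tfrac12I_\alpha,\qquad M_{\alpha w}(1)\ge M_\alpha(1)-nI_\alpha.$$

*Proof.* Otherwise there are counterexamples $(f_n,\alpha_n)$ for all large $n$. The plurisubharmonic functions
$$u_n=\frac{\log|f_n\circ\Phi_{\alpha_n}|-M_{\alpha_n}(1)}{I_{\alpha_n}}$$
satisfy $u_n\le1$ on $P_2$ and $\max_{P_1}u_n=0$. By (F2), we may assume that they converge to some $u\not\equiv-\infty$ in the interior of $P_2$. By (F3) and Lemma C.1, some $t_w$ in that interior has $\nu(u,t_w)<1/(5J)$.

For small $R$, let $\varphi(R)=\max_{P_R}u\circ\psi_w$. This is a convex function of $\log R$. Since $P_R$ contains the ball of radius $R^J$, its limiting slope as $R\to0$ is less than $1/5$. Because $\log8<5/2$, we can fix a small $R=s^p$ such that
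$$\varphi(4R)-\varphi(R/2)<\tfrac12.$$
For large $n$, convergence to the automorphism $\psi_w$ gives
$$\psi_{\alpha_n,w}(P_{2R})\subset\psi_w(P_{4R}),\qquad\psi_{\alpha_n,w}(P_R)\supset\psi_w(P_{3R/4}).$$
The first inclusion and (F2) give
$$\limsup_n\max_{P_{2R}}u_n\circ\psi_{\alpha_n,w}\le\varphi(4R).$$
The second inclusion, the sub-mean inequality for $u$ and $L^1$ convergence give
$$\liminf_n\max_{P_R}u_n\circ\psi_{\alpha_n,w}\ge\varphi(R/2)>-\infty.$$
Now $\Phi_{\alpha_nw1^p}=\Phi_{\alpha_n}\circ\psi_{\alpha_n,w}\circ\delta_R$. So the fixed word $w1^p$ satisfies both required inequalities for large $n$, a contradiction. ∎

**Proposition C.3 (Sampling inequality).** *For each neighbourhood $U$ of $\Lambda$, there are a neighbourhood $U'$ of $\Lambda$ and constants $\theta,c,C>0$ such that, for all large $l$,*
$$\sup_{N\cap U'}|f|\le C\max_{|\alpha|=l}|f(y_\alpha)|^\theta+\exp(-e^{cl})$$
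*for every holomorphic $f$ on $N\cap U$ with $|f|\le1$.*

*Proof.* By compactness, it suffices to prove the bound near one point of $\Lambda$. Choose a coordinate ball $V\subset N\cap U$ about that point, and a regular point $\xi\in\Lambda\cap V$. We may assume $f$ is nonconstant on $V$.

Take $n$ from Lemma C.2. Fix a prefix $\alpha_0$ of an address of $\xi$, so long that all its extensions satisfy the hypotheses of that lemma. Put $a=-M_{\alpha_0}(1)$, so that $I_{\alpha_0}\le a$. Apply the lemma $i=\lfloor(l-|\alpha_0|)/n\rfloor$ times. The losses in $M$ form a geometric series, so we obtain $\alpha$ with
$$|\alpha|\le l,\qquad I_\alpha\le2^{-i}a,\qquad M_\alpha(1)\ge-(2n+1)a.$$

There is $\epsilon_0>0$ such that $I_\alpha\le\epsilon_0$ implies $|f(y_\alpha)|\ge\frac12e^{M_\alpha(1)}$. Indeed, consider holomorphic functions whose maximum modulus is $1$ on $P_1$ and tends to $1$ on $P_2$. By Montel's theorem and the maximum principle, their subsequential limits are constants of modulus $1$.

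Let $\eta=\max_{|\alpha'|=l}|f(y_{\alpha'})|$. Since $y_{\alpha1}=y_\alpha$, we have $|f(y_\alpha)|\le\eta$. Hence either $a>2^i\epsilon_0$ or $e^{-(2n+1)a}\le2\eta$. In both cases,
$$\max_{\Phi_{\alpha_0}(P_1)}|f|=e^{-a}\le(2\eta)^{1/(2n+1)}+\exp(-2^i\epsilon_0).$$
The fixed set $\Phi_{\alpha_0}(P_1)$ has nonempty interior in $V$, so (F5) completes the proof. ∎

### C.2 Fields Without a Clock

Let $N_h=\{x:Y(x,h)\in N\}$. For large $l$, level $l$ lies on $N_{h_l}$. At each $\xi\in\Lambda$, fix holomorphic coordinates $(u,v)\in\mathbb C^m\times\mathbb C^{d-m}$ centred at $\xi$, in which $N=\{v=0\}$. Locally, $N_h$ is a graph
$$v=\chi(u,h),\qquad\chi(u,0)=0.$$
Call $\xi$ *moving* if $\chi\not\equiv0$.

Let $g$ be holomorphic on $\Omega_\rho$ with $|g|\le1$. Apply Proposition C.3 to $g\circ\Psi(\cdot,h_l)$. We obtain a polydisc $Q$ about $0$, independent of $g$, such that for all large $l$,
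$$\sup_{u\in Q}|g(u,\chi(u,h_l))|\le C\max_{|\alpha|=l}|g(x_\alpha)|^\theta+\exp(-e^{cl}).\tag{5}$$

**Lemma C.4 (Clocks and moving points).** *There is a clock if and only if some point of $\Lambda$ is moving.*

*Proof.* If no point is moving, all deep centres lie on $N$. By Proposition B.4, an analytic function vanishing on $\Lambda$ vanishes on $N$ near $\Lambda$. So there is no clock.

Suppose $\xi$ is moving. By (F4), there is a holomorphic $F$ near $\Lambda$, vanishing on $N$, such that $F\circ\Psi$ is a nonzero germ on $N\times\mathbb C$ at $(\xi,0)$. By Proposition B.4, $F(\Psi(y_\alpha,\cdot))\not\equiv0$ for some $\alpha$. Then $F(x_{\alpha1^n})\ne0$ for all large $n$. The restriction of $|F|^2$ to real points is a clock. ∎

**Proof of Theorem 4.1(3).** Since $W_{k,1}=r_k-r_1$, the hypothesis gives $m=d$ at every point of $\Lambda$. So no point is moving. ∎

**Proof of Theorem 4.1(1).** Here $\chi=0$ at every $\xi$. Finitely many of the sets $Q\times\{0\}$ cover $\Lambda$ and all deep centres. So (5) gives, for large $l$,
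$$\sup_X|g|\le C\max_{|\alpha|\le l}|g(x_\alpha)|^\theta+\exp(-e^{cl}).\tag{6}$$
Taking $l=L-1$ and using (1), we get $H_L\ge e^{cL}$.

For the other bound, choose a linear form $\ell$ that is nonconstant on one set $Q\times\{0\}$. The image of that set contains a disc. The polynomial $\prod_{|\alpha|<L}(\ell(x)-\ell(x_\alpha))$ is monic in $\ell$, of degree less than $K^L$. Dividing it by $C^{K^L}$ gives an $L$-invisible function $g$. By Cauchy's estimate on the disc, $\sup_{Q\times\{0\}}|g|\ge\exp(-CK^L)$.

Apply (5) with $l$ a sufficiently large constant multiple of $L$. Some level-$l$ centre then has $|g(x_\alpha)|\ge\exp(-CK^L)$. By (1), $H_L\le CK^L$. ∎

### C.3 The Order of a Clock

Let $\xi$ be moving, and let $h^q$ be the largest power of $h$ dividing $\chi$. After relabelling the components,
$$\chi_1(u,h)=a(u)h^q+b(u,h)h^{q+1},\qquad a\not\equiv0.$$
Substitute $h=a(u)t$ and set $\tau=t\,\big(1+t\,b(u,a(u)t)\big)^{1/q}$. Then $(u,\tau)$ are holomorphic coordinates on $(u,t)$-space near the origin, and
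$$\chi(u,a(u)t)=\sum_{j\ge q}c_j(u)\tau^j,\qquad\chi_1(u,a(u)t)=a(u)^{q+1}\tau^q.$$
Define
$$\kappa_\xi=\gcd\{j:c_j\not\equiv0\},\qquad\kappa=\min_{\xi\text{ moving}}\kappa_\xi.$$
Thus $\kappa_\xi$ divides $q$. The series is a holomorphic function $\tilde\chi(u,\sigma)$ of $u$ and $\sigma=\tau^{\kappa_\xi}$. Locally uniformly on $\{a\ne0\}$, for small $h$,
$$\chi(u,h)=\tilde\chi(u,\sigma(u,h)),\qquad\sigma(u,h)=(h/a(u))^{\kappa_\xi}(1+O(h)).\tag{7}$$

**Lemma C.5 (Bound on the order).** *We have $q\le m+1\le d$. In particular, $\kappa\le d$.*

*Proof.* At a moving point, $m<d$. Let $y(u)$ be the point with coordinates $(u,0)$, and let $\phi(u,h)=y(u)+hr_1(y(u))$. The map $x\mapsto x+hr_1(x)$ sends $N_h$ into $N_{sh}$, and both manifolds are within $O(h^q)$ of $N$. So the $v$-coordinates of $\phi$ are $O(h^q)$. All minors of $d\phi$ of size $m+1$ are therefore $O(h^{q-1})$, in any holomorphic target coordinates.

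In the original affine coordinates, these minors are polynomials in $h$ of degree at most $m$. If $q>m+1$, they vanish. Then $\phi$ has constant rank $m$ near the origin, so its image is locally $N$. It follows that $x\mapsto x+hr_1(x)$ preserves $N$ near $\xi$. Hence $Y(\cdot,h)$ does too, and $\chi=0$. This is a contradiction. ∎

### C.4 Upper Bounds on the Error

We show that $H_L\ge\kappa L^2/2-O(L)$ for every $\rho$. Let $g$ be $L$-invisible, and let $\xi$ be moving. Shrink $Q$ so that, for $u\in Q$, the function
$$G_u(\sigma)=g(u,\tilde\chi(u,\sigma))$$
is holomorphic and bounded by $1$ on a fixed disc.

After a linear change of $u=(u_1,u'')$, we have $a(u_1,0)\not\equiv0$. Choose $Q'=\{|u_1|\le\epsilon,\ |u''|\le\epsilon'\}\subset Q$ such that $a$ has no zero on $\Gamma=Q'\cap\{|u_1|=\epsilon\}$.

Fix $u\in\Gamma$, and interpolate $G_u$ at the nodes $\sigma_l=\sigma(u,h_l)$, for $\sqrt L\le l<L$. By (7) and (5), for large $L$,
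$$|\sigma_l|\le Cs^{\kappa_\xi l},\qquad|\sigma_l-\sigma_{l'}|\ge cs^{\kappa_\xi L}\ \ (l\ne l'),\qquad|G_u(\sigma_l)|\le\exp(-e^{c\sqrt L}).$$
Lagrange's formula bounds the interpolating polynomial by $e^{CL^2}\exp(-e^{c\sqrt L})$ on the disc. For $|\sigma|\le Cs^{\kappa_\xi L}$, Hermite's contour formula bounds the remainder by
$$C^L\prod_{\sqrt L\le l<L}|\sigma-\sigma_l|\le s^{\kappa_\xi L^2/2-CL}.$$
The first bound is negligible beside the second. Therefore
$$|g(u,\chi(u,h))|\le s^{\kappa L^2/2-CL}\qquad(u\in\Gamma,\ |h|\le h_L).$$
By the maximum principle in $u_1$, this holds for all $u\in Q'$. It thus bounds $g$ at every centre of depth at least $L$ in a fixed neighbourhood of $\xi$.

Near a point that is not moving, (5) with $l=L-1$ gives a stronger bound. Compactness of $\Lambda$ and (1) prove the claim.

### C.5 Lower Bounds on the Error

It remains to show that $\limsup H_L/L^2\le\kappa/2$ for small $\rho$. We build a function that vanishes on $n$ consecutive levels, and then multiply copies of it. Fix a moving point $\xi$ with $\kappa_\xi=\kappa$, and put $p=q/\kappa$.

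**Step 1: extending functions of $\sigma$ to the ambient space.** This is the classical use of the discriminant as a universal denominator. Choose a linear form $\ell$ such that $\ell(c_j)\not\equiv0$ whenever $c_j\not\equiv0$. For $\zeta^p=1$, let $\vartheta_\zeta(u,\sigma)=\ell(\tilde\chi(u,\zeta\sigma))$. The exponents of $\sigma$ in $\vartheta_1$ have greatest common divisor $1$, so these $p$ functions are distinct. Hence
$$D:=\prod_{\zeta\ne\zeta'}(\vartheta_\zeta-\vartheta_{\zeta'})=\sigma^{n_0}\big(b_0(u)+O(\sigma)\big)$$
for some $n_0\ge0$ and $b_0\not\equiv0$.

By Proposition B.4, there is $\xi'=(u',0)\in\Lambda$ near $\xi$ with $a(u')b_0(u')\ne0$. Since $\Lambda$ is perfect, there are uncountably many such points. Choose one that is not a centre.

Let $\eta$ be a further complex variable. For a germ $\phi(u,\sigma,\eta)$ at $(u',0,0)$, consider the following polynomial in $z$:
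$$D\sum_\zeta\phi(u,\zeta\sigma,\eta)\prod_{\zeta'\ne\zeta}\frac{z-\vartheta_{\zeta'}}{\vartheta_\zeta-\vartheta_{\zeta'}}.$$
Its coefficients are holomorphic and invariant under $\sigma\mapsto\zeta\sigma$, so they are functions of $(u,\sigma^p,\eta)$. Its value at $z=\vartheta_1$ is $D\phi$. Substitute $\sigma^p=v_1/a(u)^{q+1}$ and $z=\ell(v)$. We conclude that every germ divisible by $\sigma^{n_0}$ has the form $G_0(u,\tilde\chi(u,\sigma),\eta)$, where $G_0(u,v,\eta)$ is holomorphic at $(\xi',0)$.

**Step 2: vanishing on $n$ levels.** Fix a Stein neighbourhood $U_1$ of $\Lambda$ and a disc $\mathbb D$ about $0$ such that $Y(U_1\times\mathbb D)\subset U_0$. For $n\ge1$, the set
$$\mathcal Z_n=\{(x,\eta)\in U_1\times\mathbb D:\ x\in N_{s^i\eta}\text{ for some }0\le i<n\}$$
is analytic. Define a polynomial in $\sigma$ by
$$\Pi(\sigma)=\prod_{i=0}^{n-1}\Big(1-\frac{\sigma}{\sigma(u,s^i\eta)}\Big).$$
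Let $\Theta(\sigma)$ be the Taylor polynomial of $1/\Pi$ at $0$, of degree $n_0$. By (7), the coefficient of $\sigma^j$ in $\Pi\Theta$ is $\eta^{-\kappa j}$ times a holomorphic germ at $(u',0)$. Therefore
$$\phi=\eta^{\kappa(n+n_0)}\,\Pi\,\Theta$$
is holomorphic, and $\phi-\eta^{\kappa(n+n_0)}$ is divisible by $\sigma^{n_0+1}$.

By Step 1, $\phi=G_0(u,\tilde\chi,\eta)$ for an ambient germ $G_0$. This germ vanishes on $\mathcal Z_n$, because of the factor $\Pi$. Setting $\sigma=0$ gives $G_0(\xi',\eta)=\eta^{\kappa(n+n_0)}$.

By (F4), $G_0$ lies in the ideal generated by holomorphic functions on $U_1\times\mathbb D$ that vanish on $\mathcal Z_n$. For at least one such function $G$, the order of $G(\xi',\cdot)$ at $0$ is at most $\kappa(n+n_0)$. So, for small $\eta$,
$$|G(\xi',\eta)|\ge c|\eta|^{\kappa(n+n_0)}.\tag{8}$$

**Step 3: an invisible perturbation.** The set $X\setminus U_1$ is finite. For small $\rho$, independently of $n$, the domain $\Omega_\rho$ is the disjoint union of a relatively compact open subset of $U_1$ and finitely many balls about $X\setminus U_1$. Set $g=0$ on those balls. On the rest, fix a large $l_0$ and set
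$$g(x)=\prod_{|\alpha|<l_0}\Big(\sum_{i=1}^d(x-x_\alpha)_i^2\Big)\prod_{\substack{j\ge0\\ l_0+jn<L}}G(x,h_{l_0+jn}).$$
The $j$-th factor of the second product vanishes on levels $l_0+jn,\dots,l_0+jn+n-1$. Hence $C^{-L}g$ is $L$-invisible. Constants may now depend on $n$.

Take a centre $x_\alpha$ of depth $C'L$ on a branch converging to $\xi'$. If $C'$ is large, then by (8), replacing $\xi'$ with $x_\alpha$ changes each factor by at most half its modulus. Since $\sum_j(l_0+jn+1)=L^2/(2n)+O(L)$, (8) gives
$$|g(x_\alpha)|\ge s^{\kappa(1+n_0/n)L^2/2+CL}.$$
By (1), $\limsup H_L/L^2\le\kappa(1+n_0/n)/2$. Now let $n\to\infty$. Together with Lemmas C.4 and C.5 and Appendix C.4, this proves Theorem 4.1(2). ∎

## D Proofs for Learning and Dimension-Free Bounds

### D.1 Proof of Theorem 4.2

Choose a product $\mathcal E$ of Bernstein ellipses about the cube, lying compactly inside a larger such product on which $|r_k|\le B$. Put $\eta=\exp(-\log^2(1/\varepsilon))$. Truncating the Chebyshev series of $r$ at degree $n=O(\log(1/\eta))$ in each variable approximates $r$ within $\eta$ on $\mathcal E$. So the following convex constraints on a real polynomial rule $\bar r$ of this degree are feasible:
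$$\sup_{\mathcal E}|\bar r_k|\le B+1,\qquad\Big|\bar r_k(x_\alpha)-\frac{x_{\alpha k}-x_\alpha}{h_{|\alpha|}}\Big|\le\eta\quad(|\alpha|<L).$$
Take any solution. Choose $\rho$ with $\Omega_\rho\subset\mathcal E$, and apply (6) to the coordinates of $(\bar r-r)/(2B+1)$. For small $\varepsilon$ and $L\ge C\log\log(1/\varepsilon)$,
$$\sup_X|\bar r_k-r_k|\le C\eta^\theta+C\exp(-e^{c(L-1)})\le\varepsilon^4.$$

On the cube, $\bar r$ is uniformly Lipschitz. It has $O(n^d)$ monomials, with coefficients at most $C^n$. ReLU networks multiply two bounded numbers to accuracy $\delta$ with $O(\log(1/\delta))$ weights [17, Proposition 3]. So there is a network $\hat r$, with a number of weights polynomial in $n$, that is within $\varepsilon^4$ of $\bar r$ on the cube.

As long as its rollout stays in the cube,
$$|\hat r_k(\hat x_\alpha)-r_k(x_\alpha)|\le2\varepsilon^4+C|\hat x_\alpha-x_\alpha|.$$
The recursion in Lemma B.1 shows by induction that the rollout stays there and that $\Delta(r,\hat r)\le C\varepsilon^4$. Corresponding residuals also differ by at most $C\varepsilon^4$. If $\mu>0$, both fields therefore lie in the root cell and satisfy (2) with $\mu/2$. Lemma B.2 gives $d_{GH}\le C\varepsilon^2\le\varepsilon$. ∎

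### D.2 Proof of Proposition 4.3

The argument is Richardson extrapolation along words. Let $g$ be one component $g_k$ of a perturbation that preserves the depth-$L$ prefix. Define
$$g^\varnothing(x,h)=g(x),\qquad g^{kw}=g^w\circ T_k-s^{|w|}g^w.$$
By induction on $j=|w|$,
$$g^w=s^{j(j-1)/2}h^jf_w,\qquad\text{where }\ f_\varnothing=g,\quad f_{kw}=(f_w\circ T_k-f_w)/h.$$
Let $a_j(l)=\max\{|g^w(x_\alpha,h_l)|:|w|=j,\ |\alpha|=l\}$. Then
$$a_j(l+1)\le s^ja_j(l)+a_{j+1}(l).$$
Fix $n\le L$. For $j<n$ we have $a_j(L-n)=0$, since only values of $g$ at depths below $L$ enter. Summing the recurrences gives
$$\sup_X|g|\le\prod_{j\ge1}(1-s^j)^{-1}\sum_{l\ge L-n}a_n(l).\tag{9}$$

**Finite smoothness.** Let $n=\lceil\beta\rceil$. We take $C^\beta=C^{n-1,\,\beta-n+1}$, with derivatives measured in operator norm. The identity
$$f_{kw}(x,h)=\int_0^1Df_w\big(x+thr_k(x),\,h+th(s-1)\big)\,(r_k(x),\,s-1)\,dt$$
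shows that $f_w$ is bounded in $C^{\beta-|w|}(\mathbb R^d\times[0,1])$ for $|w|<n$. The bound depends only on $s,\beta,B$. One more difference gives $a_n(l)\le Ch_l^\beta$, so (9) yields $\sup_X|g|\le Cs^{\beta L}$. For $L<n$ this last bound is trivial. Only levels $l\ge L$ contribute in Lemma B.1, so $E_L\le Cs^{(1+\beta)L}$.

If $\mu>0$, the $K^L$ centres of level $L$ are $\mu s^L$-separated. There are fewer than $K^L$ earlier centres. So for some level-$L$ centre, the open ball of radius $\mu s^L/2$ about it contains no earlier centre. A bump of height $cs^{\beta L}$ on that ball belongs to $\mathcal C^\beta$ and preserves the prefix. Lemma B.1 gives $E_L\ge cs^{(1+\beta)L}$.

**Analytic rules.** Let $B'=B/(1-s)$. Fix $l_0$ with $B'h_{l_0}<\rho/2$, and put $n=L-l_0$. Each $T_k$ preserves the domains
$$\mathcal D_j=\Big\{(x,h):\operatorname{dist}(x,X)+B'|h|<\rho\Big(1-\frac j{2n}\Big)\Big\},\qquad0\le j\le n.$$
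The Schwarz lemma in $h$ gives
$$\sup_{\mathcal D_{j+1}}|f_{kw}|\le\frac{4nB'}{\rho}\sup_{\mathcal D_j}|f_w|.$$
Hence $a_n(l)\le s^{n(n-1)/2}(Cnh_l)^n$ for $l\ge l_0$. By (9) and Lemma B.1, $E_L\le s^{L^2/2-CL\log L}$. ∎

## E Limitations

As in [1], the scale, branching factor and child order are known. The constant $c$ in Theorem 4.1(1) comes from a compactness argument and is not explicit. We have not determined the exact growth rate of $\log H_L$ in that case. When there is a clock, the matching lower bound on the error is proved only for small $\rho$, although the prediction guarantee holds for every $\rho$. We have shown that $\kappa=d$ occurs in even dimensions, but have not listed all values of $\kappa$ that occur in each dimension.
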